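\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\tol}{\texttt{tol}}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}

\title{A Priori Rank Bounds for the Incremental SVD of\\
Parabolic Equations with Memory and Polynomial Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental singular value decomposition (SVD) is used to compress the
history of evolution equations with memory, under the assumption that the
history has low rank. We prove this assumption for bounded solutions of
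parabolic equations with lower-order polynomial nonlinearities and forcing
built from finitely many, or rapidly decaying, spatial profiles. The memory
kernel may depend on two times and be weakly singular. If the memory term has
the order of the diffusion, the kernel must be H\"older continuous in an $L^1$
sense, with any positive exponent. Strong solutions of the Oldroyd equations are
an example. First, the Kolmogorov widths of one solution are at most
$k^{-c\log\log k}$, uniformly in the mesh and the time step. Second, a single
$k$-dimensional space approximates all solutions obeying a common bound, for all
admissible kernels and forcing amplitudes, with error $k^{-c\log\log\log k}$. An
abstract quadratic system shows that both exponents are optimal up to the
constant $c$. Third, we analyze an implicit--explicit Euler scheme that reads its
own compressed history, in exact arithmetic and without singular value
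truncation. Its compression error is $O(\tol)$ and its rank is at most
$\tol^{-C/\log\log(1/\tol)}$, independently of the numbers of unknowns and time
steps.
\end{abstract}

\section{Introduction}

A simulation with $m$ unknowns and $n$ time steps produces a snapshot matrix one
column at a time. Brand's incremental SVD~\cite{Brand}, extended to weighted
inner products in~\cite{Fareed}, stores a rank-$k$ approximation of this matrix
in $O((m+n)k)$ numbers. Zhang~\cite{Zhang} reorganized the method so that the
basis changes only when the residual of a new column exceeds a tolerance $\tol$.
The cost and orthogonality estimates of~\cite{Zhang} are expressed through the
numerical rank and the number of these events. Neither quantity is known in
advance.

The issue is most serious for equations with memory, such as the Oldroyd model
\begin{equation}\label{eq:oldroyd}
u_t-\mu\Delta u+(u\cdot\nabla)u+\nabla p-\int_0^tK(t,s)\Delta u(s)\,ds=f,
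\qquad \nabla\cdot u=0 .
\end{equation}
Direct time stepping needs $O(mn)$ storage and $O(mn^2)$ work for the history.
Chen, Zhang and Zuo~\cite{CZZ1,CZZ2} reduce both by compressing the solution,
which requires no special structure of the kernel. They assume that the solution
is compressible, and list this as the first limitation of the approach:
\begin{quote}
\emph{``the efficiency of the method depends on low numerical rank of the
snapshot matrix''}\hfill\cite[Sec.~8]{CZZ2}
\end{quote}
The usual explanations of low rank do not apply. Rough coefficients and inputs
leave little smoothness in space or time, and the nonlinearity rules out the
Laplace transform.

We show that low rank follows from the equation itself. Consider solutions of
norm at most $M$ of the equations specified in Assumption~\ref{ass}, and let
$d_k$ denote the smallest uniform error achievable with a $k$-dimensional
subspace. We prove three upper bounds. First, each solution satisfies
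\begin{equation}\label{eq:one}
d_k(u)\le k^{-c\log\log k}
\end{equation}
for large $k$ (Theorem~\ref{thm:one}). Its singular values therefore decay faster
than every power of $k$, even when it is only H\"older continuous in time.
Second, fix the spatial operators and the initial value, and let $\mathcal R$ be
the set of states of all such solutions as the kernels, the forcing amplitudes
and the time grid vary. Then
\begin{equation}\label{eq:all}
d_k(\mathcal R)\le k^{-c\log\log\log k}
\end{equation}
(Theorem~\ref{thm:all}). Thus one small basis serves for every admissible memory
law. Third, the rank bound that follows from \eqref{eq:one} survives when the
compressed history is fed back into an implicit--explicit Euler solver
(Theorem~\ref{thm:alg}). If $\tol$ is a fixed negative power of $n$ and the
memory term is linear, the history takes $(m+n)n^{o(1)}$ storage, and
$mn^{1+o(1)}$ work for convolution weights on a uniform grid.

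The iterated logarithms cannot be removed. One quadratic system in our class
attains both \eqref{eq:one} and \eqref{eq:all} up to the constant in the exponent,
with kernels of any prescribed finite smoothness (Theorem~\ref{thm:lower}). In
particular, the rank need not be polylogarithmic in $1/\tol$.

Section~\ref{sec:setting} states the assumptions and reviews earlier estimates.
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves
the upper bounds, and Section~\ref{sec:sharp} proves their sharpness.

\section{Equations with memory and the low-rank assumption}\label{sec:setting}

\subsection{Notation}

Let $H$ be a real separable Hilbert space. After spatial discretization,
$H=\mathbb R^m$ with $\|x\|=(x^\top Wx)^{1/2}$. The Kolmogorov width of a bounded
set $\mathcal U\subset H$ is
\[
d_k(\mathcal U)=\inf_{\dim V\le k}\ \sup_{x\in\mathcal U}\operatorname{dist}(x,V).
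\]
For an $H$-valued function $z$, we write $\|z\|$ for its supremum norm, $d_k(z)$
for the width of its range, and $\operatorname{rank}z$ for the dimension of the
span of its range. Any matrix $U$ of $n$ snapshots of $z$ has weighted singular
values $\sigma_{k+1}(U)\le\sqrt n\,d_k(z)$. The norm of a signed measure is its
total variation.

\subsection{The model problem}

The time set $\mathbb T$ is either $[0,1]$, with $\partial=d/dt$, or an arbitrary
grid $0=t_0<\dots<t_n=1$, with $\partial u(t_i)=(u(t_i)-u(t_{i-1}))/\Delta t_i$.
We consider
\begin{equation}\label{eq:model}
\partial u+Au=\sum_{l\ge1}\K_lF_l(u),\qquad u(0)=u_0,\qquad
(\K_lz)(t)=\int z(s)\,\kappa_{l,t}(ds).
\end{equation}
The signed measure $\kappa_{l,t}$ depends measurably on $t$ and is concentrated on
$[0,t]$. On a grid it is concentrated on $\mathbb T\cap[0,t)$, so that
\eqref{eq:model} is an implicit--explicit Euler scheme. A density $K(t,s)\,ds$
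gives a memory term, and a point mass gives a time-dependent coefficient or a
delay. In continuous time we use mild solutions: $u$ is continuous, and the
integrated equation holds on every bounded spectral subspace of $A$.

\begin{assumption}\label{ass}
There are $M\ge1$, $0<\theta\le1$ and an integer $D\ge2$ with the following
properties. The operator $A\ge I$ is self-adjoint and $\|A^\theta u_0\|\le M$.
Each term of \eqref{eq:model} has one of two types:
\begin{enumerate}
\item[(I)] $F_l(x)=A^{1-\theta}G_l(x,\dots,x)$ and $\|\kappa_{l,t}\|\le1$;
\item[(II)] $F_l(x)=A\,G_l(x,\dots,x)$, $\kappa_{l,0}=0$, and
$\|\kappa_{l,t}-\kappa_{l,t'}\|\le|t-t'|^\theta$.
\end{enumerate}
Here $G_l$ is a multilinear map on $H$, with values in $H$, of degree between $0$
and $D$, and $\|G_l\|\le M\exp(-l^\theta)$.
\end{assumption}

Terms of degree zero are forcing terms. For a finite sum the decay condition only
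affects $M$. We call $A$, $u_0$, the $G_l$ and their types the \emph{spatial
data}, and $\mathbb T$ and the $\kappa_{l,t}$ the \emph{time data}. Until
Section~\ref{sec:sharp}, the positive constants $C$ and $c$ depend only on
$(M,\theta,D)$.

\paragraph{The Oldroyd equations}
Let $\Omega$ be any bounded open set in two or three dimensions. Let $H$ be a
closed space of vector fields in $H_0^1(\Omega)$, for instance the divergence-free
fields or the discretely divergence-free fields of a conforming finite element
method. Use the inner product $\mu(\nabla x,\nabla z)+(x,z)$, and let $A$ be the
operator associated with this form and the $L^2$ product. A functional on $H$
enters \eqref{eq:model} as $Ag$, where $g$ is its Riesz representative.

Suppose the functional is bounded by $\|z\|^{1/2}\|z\|_{L^2}^{1/2}$. Then the
component of $g$ in the spectral interval $[\lambda/2,\lambda)$ has norm at most
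$(2/\lambda)^{1/4}$, so $A^\theta g$ is bounded for $\theta<1/4$. The convection
form, with or without skew-symmetrization, is bounded by a multiple of
$\|x\|\,\|y\|\,\|z\|_{L^3}$, and $\|z\|_{L^3}^2\le\|z\|_{L^2}\|z\|_{L^6}$. It is
therefore of type (I). So are the term that compensates the shift in $A$, and
forcing terms $a_l(t)g_l$ with $g_l\in L^2$ and $a_l$ bounded and measurable.

Put $K(t,s)=0$ for $s>t$. After scaling, the memory term is of type (II) if
\[
\sup_{t\ne t'}\ |t-t'|^{-\theta}\int_0^1|K(t,s)-K(t',s)|\,ds<\infty .
\]
This holds for convolution kernels of bounded variation, and for
$(t-s)^{a-1}e^{-b(t-s)}$ with $a\ge\theta$. The quadrature weights
$\int_{t_j}^{t_{j+1}}K(t_i,s)\,ds$ inherit the bound. None of these constants
depends on the mesh. The hypothesis $\|u\|\le M$ used below is a uniform $H^1$
bound, which we assume.

\subsection{Existing estimates}

Fast convolution methods such as~\cite{SLL} compress the kernel and need analytic
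structure in it. On the solution side, finite Sobolev regularity gives algebraic
singular value decay~\cite{GH}. For linear time-invariant problems, displacement
structure gives much faster decay~\cite{BT}. For linear equations without
commutativity, Kressner and Uschmajew~\cite{KU} obtain an algebraic rate by
balancing the contraction of an iteration against its rank growth.

Cohen and DeVore~\cite{CD} showed that holomorphic maps preserve algebraic width
decay up to a loss in the exponent, and Li and Zhang~\cite{LZ} made this nearly
lossless. These results transfer the decay of an input set to its image. They do
not improve the exponent, and our sets of inputs are not even compact in the norms
of Assumption~\ref{ass}. Zuyev, Feng and Benner~\cite{ZFB} estimate widths of
reachable sets of bilinear systems, but their explicit bound contains a term that
does not decay with $k$. We know of no earlier superalgebraic bound for nonlinear
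equations with general memory kernels.

\section{The compressed time-stepping algorithm}\label{sec:alg}

\subsection{The full algorithm}

Following~\cite{CZZ1,CZZ2}, we evaluate the right-hand side of \eqref{eq:model} on
compressed snapshots $\widetilde u_j$. The compression is that of~\cite{Zhang}
with the singular value test switched off. The subspaces are then nested, and all
small SVDs can be postponed to the end. Earlier coefficient vectors are padded
with zeros when $Q$ grows. We work in exact arithmetic.

\begin{algorithm}[ht]
\caption{Time stepping with a compressed history}\label{alg}
\begin{algorithmic}[1]
\State $Q\gets[\,]$; $\widehat u_0\gets u_0$
\For{$i=0,\dots,n$}
\State if $i\ge1$, solve $(I+\Delta t_iA)\widehat u_i=\widehat u_{i-1}
 +\Delta t_i\sum_l(\K_lF_l(\widetilde u))(t_i)$
\State $c_i\gets Q^\top W\widehat u_i$; $e\gets\widehat u_i-Qc_i$; $p\gets\|e\|$
\State if $p\ge\tol$, set $Q\gets[Q\mid e/p]$ and append $p$ to $c_i$
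\State store $c_i$, which represents $\widetilde u_i=Qc_i$
\EndFor
\State compute the thin SVD $[c_0\mid\dots\mid c_n]=\widetilde Q\Sigma R^\top$;
\textbf{return} $(Q\widetilde Q,\Sigma,R)$
\end{algorithmic}
\end{algorithm}

The final rank $k$ equals the number of basis updates. It is controlled by the
determinant argument of DeVore, Petrova and Wojtaszczyk~\cite{DPW}, which we
recall in the form we need.

\begin{lem}\label{lem:greedy}
Suppose the vectors passed to lines 4--6 have norm at most $B\ge\tol$ and lie
within $\tol/4$ of a subspace of dimension $r\ge1$. Then $k\le r\log_2(4B/\tol)$.
\end{lem}

\begin{proof}
We may assume $k>2r$. Let $\sigma_i$ be the singular values of the matrix of the
$k$ accepted vectors. Their product is the product of the accepted residual norms,
so it is at least $\tol^k$. Also $\sum_{i\le r}\sigma_i^2\le kB^2$ and
$\sum_{i>r}\sigma_i^2\le k\,\tol^2/16$. The arithmetic--geometric mean inequality
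and $(k/r)^r\le2^k$ give $\tol^{2k}\le2^kB^{2r}(\tol^2/8)^{k-r}$. Hence
$4^k\le(8B^2/\tol^2)^r$.
\end{proof}

\subsection{Complexity}

\begin{prop}\label{prop:cost}
Suppose that only a fixed number of terms use snapshots older than the previous
one, that these terms are linear, and that each weight is available at cost
$O(1)$. Suppose also that $W$ can be applied at cost $O(m)$. Then the compression
and the history sums need $O((m+n)k)$ storage and $O(mnk+n^2k)$ work, for $k\ge1$.
If $\kappa_{l,t_i}(\{t_j\})$ depends only on $i-j$ for these terms, the work is
$O(mnk+nk\log^2n)$.
\end{prop}

\begin{proof}
Lines 4--6 cost $O(mk)$ per step, and line 8 costs $O((m+n)k^2)=O(mnk)$. A history
sum equals $Q\sum_{j<i}\kappa_{l,t_i}(\{t_j\})c_j$ and costs $O((m+i)k)$. Stored
coefficients never change. In the convolution case the inner sums are therefore
$k$ scalar online convolutions. Each takes $O(n\log^2n)$ work and $O(n)$ storage
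by the method of Hairer, Lubich and Schlichte~\cite{HLS}.
\end{proof}

\section{Rank analysis}\label{sec:analysis}

Sampling a solution at $k$ times costs $k$ dimensions. By the equation, the
sampling error is obtained by applying operators of norm $k^{-\beta}$, for some
$\beta>0$, to polynomials in the solution. These operators act only in time, so
they do not increase rank. Any decay rate known for the solution is thus inherited
by the sampling error with an extra factor $k^{-\beta}$, and the argument can be
repeated. We first separate time from space, and then introduce a quasi-norm that
keeps track of the constants.

\subsection{A Volterra normal form}

A \emph{Volterra operator} will mean a map $(Tz)(t)=\int z\,d\mu_t$ on bounded
Borel functions on $[0,1]$, where $\mu_t$ is a signed measure concentrated on
$[0,t]$ and
\[
\mu_0=0,\qquad \|\mu_t-\mu_{t'}\|\le|t-t'|^\beta,\qquad \beta:=\theta/2 .
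\]
In particular $\|T\|\le1$. We extend grid solutions to $[0,1]$ by linear
interpolation, and write $P(x)$ for $P(x,\dots,x)$.

\begin{lem}\label{lem:normal}
There are multilinear maps $P_1,P_2,\dots$ of degree at most $D$, depending only on
the spatial data, such that
\begin{equation}\label{eq:Lambda}
\sum_{\nu\ge\ell}\|P_\nu\|^q\le\frac{\Lambda_q}{\ell},\qquad
\Lambda_q:=Cq^{-C}\ge1\qquad(0<q\le1,\ \ell\ge1),
\end{equation}
and the following holds. For all time data there are Volterra operators
$T=(T_\nu)$ such that, for every bounded Borel $z$, the solution of
$\partial u+Au=\sum_l\K_lF_l(z)$, $u(0)=u_0$, is
\[
\Phi_T(z):=u_0+\sum_\nu T_\nu P_\nu(z).
\]
On a grid, $\Phi_T(z)$ on $[0,t_i]$ depends only on $z(t_0),\dots,z(t_{i-1})$.
\end{lem}

\begin{proof}
Subtracting $u_0$ adds a constant term of type (I) with $G_0=-A^\theta u_0$. It
thus suffices to treat each term with zero initial value.

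\emph{Step 1: scalar estimates.} For $\lambda\ge1$ let $Jg$ solve
$\partial y+\lambda y=\lambda g$, $y(0)=0$. For either kind of time set, $J$ is
given by nonnegative measures of mass at most one, and $\partial J=\lambda(I-J)$.
Let $g=\K_lz$, where $z$ is scalar and $|z|\le1$, and let $i\ge0$.

For type (I), $y=J^{i+1}g$ is bounded by $1$ and is $2\lambda$-Lipschitz. Hence
\begin{equation}\label{eq:typeI}
|y(t)-y(t')|\le2\lambda^\beta|t-t'|^\beta .
\end{equation}

For type (II), $g(0)=0$ and $g$ is $\theta$-H\"older with constant one. Complete the
measure representing $J$ at time $t$ to a probability measure $\pi_t$ by adding
mass at $0$. The function $\psi(t)=\int(t-s)\,\pi_t(ds)$ solves
$\partial\psi+\lambda\psi=1$, $\psi(0)=0$, so $\psi\le1/\lambda$. Jensen's
inequality gives $\|(I-J)g\|\le\lambda^{-\theta}$. Therefore $y=J^i(I-J)g$ is
bounded by $\lambda^{-\theta}$. If $i\ge1$ it is $2\lambda^{1-\theta}$-Lipschitz. If
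$i=0$ it is the difference of $g$ and the $\lambda^{1-\theta}$-Lipschitz function
$Jg$. In both cases
\begin{equation}\label{eq:typeII}
|y(t)-y(t')|\le2\min\{|t-t'|,\lambda^{-1}\}^\theta\le2\lambda^{-\beta}|t-t'|^\beta .
\end{equation}
Taking the supremum over $z$ turns these into bounds in total variation.

\emph{Step 2: separation.} For $\lambda=2^j$, $j\ge1$, let $E$ be the spectral
projector of $A$ for $[\lambda/2,\lambda)$. Put $B=(I-A/\lambda)E$, so that
$\|B\|\le1/2$. If $\partial w+Aw=f$ and $w(0)=0$, then $Ew=J(BEw+Ef/\lambda)$. Thus
\[
Ew=\lambda^{-1}\sum_{i\ge0}J^{i+1}B^iEf .
\]
If $f=Ag$, the identity $AE/\lambda=(I-B)E$ turns this into
\[
Ew=Eg-\sum_{i\ge0}J^i(I-J)B^iEg .
\]
Now sum over $j$. Terms of types (I) and (II) give, respectively, the pairs
$(T_\nu,P_\nu)$
\[
\bigl(\tfrac12\lambda^{-\beta}J^{i+1}\K_l,\ 2\lambda^{\beta-1}B^iEA^{1-\theta}G_l\bigr),
\qquad
\bigl(\tfrac12\lambda^{\beta}J^i(I-J)\K_l,\ -2\lambda^{-\beta}B^iEG_l\bigr).
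\]
A term of type (II) also gives one pair $(\K_l,G_l)$, because the projectors sum to
the identity. By \eqref{eq:typeI} and \eqref{eq:typeII}, the first entries satisfy
the Volterra conditions on $\mathbb T$.

On a grid, their measures at $t_i$ are concentrated on $\{t_0,\dots,t_{i-1}\}$.
Linear interpolation therefore preserves the support condition, and it increases
the H\"older constant by a factor of at most $3$. For every time set we move a
factor $3$ from $T_\nu$ to $P_\nu$.

\emph{Step 3: summability.} The second entries have norms at most
$C2^{-i}2^{-j\beta}\exp(-l^\theta)$, where the extra pair is given indices $i=j=0$.
So $\Sigma_q:=\sum_\nu\|P_\nu\|^{q/2}\le Cq^{-2-1/\theta}$. Order the $P_\nu$ by
decreasing norm. Then
$\sum_{\nu\ge\ell}\|P_\nu\|^q\le\|P_\ell\|^{q/2}\Sigma_q\le\Sigma_q^2/\ell$.
\end{proof}

\begin{lem}\label{lem:stab}
There is $\omega\le C$ such that, for every sequence $T$ of Volterra operators,
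$\Phi_T$ is $\frac12$-Lipschitz on $\{\|z\|\le M+1\}$ in the norm
$\|z\|_\omega=\sup_te^{-\omega t}\|z(t)\|$. Consequently, for $\|u\|,\|v\|\le M$,
\[
\|u-v\|\le C\,\|(u-\Phi_T(u))-(v-\Phi_T(v))\|,\qquad \|(I-\Phi_T'(v))^{-1}\|\le C .
\]
\end{lem}

\begin{proof}
Comparing $\mu_t$ with $\mu_{\max\{t-\eta,0\}}$ gives
$|\mu_t|((t-\eta,t])\le\eta^\beta$. Hence
$\|T_\nu z\|_\omega\le(\eta^\beta+e^{-\omega\eta})\|z\|_\omega$. The Lipschitz
constant of $\Phi_T$ and the weighted norm of $\Phi_T'(v)$ are thus at most
$(\eta^\beta+e^{-\omega\eta})D(M+1)^{D-1}\Lambda_1$. Choose $\eta$ and then $\omega$
so that this is at most $1/2$. Both conclusions follow with $C=2e^\omega$.
\end{proof}

\subsection{A quasi-norm that measures rank}

A \emph{history} is a uniformly bounded family of Borel functions $[0,1]\to H$,
possibly with one member. Its norm, rank and widths refer to the values of all
members together, and operations act member by member. For $\alpha\ge0$, always with
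$q=1/(1+\alpha)$, define
\[
N_\alpha(Z)=\inf\Bigl\{\sum_j\bigl(r_j^\alpha\|Z_j\|\bigr)^q:\
Z=\sum_jZ_j,\ \operatorname{rank}Z_j\le r_j,\ r_j\ge1\Bigr\}.
\]
This is a block version of Grothendieck's $q$-nuclear quasi-norm. Part (b) below
expresses, for polynomials, the preservation of algebraic rates proved
in~\cite{LZ} for holomorphic maps. We need the dependence of the constants on
$\alpha$. Set $\gamma=\beta/2$.

\begin{lem}\label{lem:N}
\begin{enumerate}
\item[(a)] $\|Z\|^q\le N_\alpha(Z)$, and $N_\alpha$ is countably subadditive.
\item[(b)] If $P$ is multilinear, then
$N_\alpha(P(Z_1,\dots,Z_e))\le\|P\|^q\prod_iN_\alpha(Z_i)$. If a bounded linear map
$\mathcal T$ on histories multiplies ranks by at most $r\ge1$, then
$N_\alpha(\mathcal TZ)\le r\|\mathcal T\|^qN_\alpha(Z)$.
\item[(c)] $d_k(Z)\le N_\alpha(Z)^{1+\alpha}k^{-\alpha}$ for $k\ge1$.
\item[(d)] If $\|Z\|\le B$ and $d_{2k}(Z)\le Bk^{-\alpha-\gamma}$ for all $k\ge1$, then
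$N_\alpha(Z)\le C(1+\alpha)B^q$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from the definition and $q\le1$. For (b), expand the
decompositions, and note that $P(V_1,\dots,V_e)$ spans at most $\prod_i\dim V_i$
dimensions and that $\alpha q\le1$.

For (c), take a decomposition and put $b_j=(r_j^\alpha\|Z_j\|)^q$ and $N=\sum_jb_j$.
Then $\|Z_j\|=b_j(b_j/r_j)^\alpha$. The terms with $b_j/r_j>N/k$ have total rank at
most $k$. The others have total norm at most $N(N/k)^\alpha$.

For (d), let $Y_j$ be the orthogonal projection of $Z$ onto a space of dimension at
most $2^{j+1}$, chosen so that $\|Z-Y_j\|\le2B2^{-j(\alpha+\gamma)}$. Then
$Y_{j+1}-Y_j$ has rank at most $6\cdot2^j$ and norm at most
$4B2^{-j(\alpha+\gamma)}$. From $Z=Y_0+\sum_{j\ge0}(Y_{j+1}-Y_j)$ we obtain
\[
N_\alpha(Z)\le2B^q+6B^q\sum_{j\ge0}2^{-j\gamma q}\le C(1+\alpha)B^q .\qedhere
\]
\end{proof}

Integration against scalar measures preserves subspaces of $H$. Part (b) therefore
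applies to it with $r=1$, even if the measures differ between members.

Divide $[0,1]$ into $k$ equal intervals $I_a$ with left endpoints $\tau_a$, and set
$(\Pi_kz)(t)=z(\tau_a)$ on $I_a$. Every Volterra operator satisfies
$\|(I-\Pi_k)T_\nu\|\le k^{-\beta}$. Let $\mathcal F$ be the set of all pairs $(u,T)$,
where $T$ is a sequence of Volterra operators, $u=\Phi_T(u)$ and $\|u\|\le M$. For
the history $u$ of any subfamily of $\mathcal F$ we have
$(I-\Pi_k)u=\sum_\nu(I-\Pi_k)T_\nu P_\nu(u)$. This gives the basic estimate
\begin{equation}\label{eq:gain}
N_\alpha((I-\Pi_k)u)\le k^{-\beta q}\Lambda_q\max\{1,N_\alpha(u)\}^D .
\end{equation}

\subsection{The rank of one solution}

\begin{thm}\label{thm:one}
Under Assumption~\ref{ass}, every solution of \eqref{eq:model} with $\|u\|\le M$, in
continuous time or on any grid, satisfies
\[
d_k(u)\le k^{-c\log\log k}\qquad(k\ge C).
\]
\end{thm}

\begin{rem}
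The condition $\theta>0$ is necessary. With $\theta=0$ one could take $A=\lambda I$
and $F(u)=\lambda(I+B)u$, where $B$ is the skew part of the shift on
$\ell^2(\mathbb Z)$. Then $u(t)=e^{\lambda tB}e_0$ has norm one, and $e^{sB}e_0$
tends weakly to zero as $s\to\infty$. So $d_k(u)\to1$ as $\lambda\to\infty$, for
every $k$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\Gamma_\alpha$ be the supremum of $\max\{1,N_\alpha(u)\}$ over single members of
$\mathcal F$. For one member, $\Pi_ku$ has rank at most $k$ and
$\|(I-\Pi_k)u\|\le Ck^{-\beta}$. Lemma~\ref{lem:N}(d) gives $\Gamma_0\le C$.

Suppose $\Gamma_\alpha<\infty$, and put $B=(\Lambda_q\Gamma_\alpha^D)^{1+\alpha}$.
Then $\|u\|\le B$. By \eqref{eq:gain} and Lemma~\ref{lem:N}(c),
\[
d_{2k}(u)\le d_k((I-\Pi_k)u)\le Bk^{-\alpha-\beta}.
\]
Since $\beta=2\gamma$, Lemma~\ref{lem:N}(d) applies with $\alpha+\gamma$ in place of
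$\alpha$. It yields
\[
\Gamma_{\alpha+\gamma}\le C(1+\alpha)^C\,\Gamma_\alpha^D .
\]
Taking logarithms and iterating gives $\log\Gamma_{j\gamma}\le CD^j$. Thus
\begin{equation}\label{eq:Gamma}
\Gamma_\alpha\le\exp\exp(C\alpha)\qquad(\alpha\in\gamma\mathbb N,\ \alpha\ge1).
\end{equation}
For $k\ge C$, take the largest such $\alpha$ for which the right-hand side is at most
$k^{1/4}$. Then $\alpha\ge c\log\log k$, and Lemma~\ref{lem:N}(c) gives
$d_k(u)\le(\Gamma_\alpha^2/k)^\alpha\le k^{-\alpha/2}$.
\end{proof}

\subsection{One basis for all kernels}

\begin{thm}\label{thm:all}
Fix the spatial data. Let $\mathcal R$ be the set of all values of all solutions of
\eqref{eq:model} with $\|u\|\le M$, as the time data range over everything allowed by
Assumption~\ref{ass}. Then
\[
d_k(\mathcal R)\le k^{-c\log\log\log k}\qquad(k\ge C).
\]
\end{thm}

\begin{rem}
The preceding proof does not apply, since $\Pi_ku$ no longer has rank $k$. As
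in~\cite{CD}, we split the family into finitely many pieces and expand around one
member of each. The main difficulty is to invert the linearized equation in
$N_\alpha$. A Gronwall argument in that quasi-norm would cost one more exponential.
Step~2 avoids this loss by a Woodbury-type identity.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $\alpha\in\gamma\mathbb N$ with $\alpha\ge1$. Write $N=N_\alpha$,
$\Gamma=\Gamma_\alpha+1$ and $\Theta=2^D\Lambda_q\Gamma^D$. An integer $\ell$ will be
chosen in Step~3.

\paragraph{Step 1: classes of time data}
Use the partition of $[0,1]$ into $\ell$ intervals, and let $\mu^\nu_t$ be the
measures of $T_\nu$. Put two members of $\mathcal F$ in the same class if their
integers $\lfloor\ell^2\mu^\nu_{\tau_a}(I_b)\rfloor$ agree for all
$\nu,a,b\le\ell$. There are at most $(2\ell^2+1)^{\ell^3}$ classes. Fix a class and a
member $(v,S)$ of it. For each $(u,T)$ in the class and $\nu\le\ell$,
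\[
\|(T_\nu-S_\nu)\Pi_\ell\|\le\|\Pi_\ell(T_\nu-S_\nu)\Pi_\ell\|+2\ell^{-\beta}
\le\ell^{-1}+2\ell^{-\beta}\le3\ell^{-\beta}.
\]
Let $u$ now be the history of a subfamily of the class, and put $f=u-\Phi_S(u)$.
Since $u=\Phi_T(u)$ and $\Pi_\ell P_\nu(u)=P_\nu(\Pi_\ell u)$,
\begin{align*}
f={}&\sum_{\nu\le\ell}(T_\nu-S_\nu)\Pi_\ell P_\nu(u)
+\sum_{\nu\le\ell}(T_\nu-S_\nu)\bigl(P_\nu(u)-P_\nu(\Pi_\ell u)\bigr)\\
&+\sum_{\nu>\ell}(T_\nu-S_\nu)P_\nu(u).
\end{align*}
Suppose $N(u)\le\Gamma$. The first sum has quasi-norm at most
$3\Lambda_q\Gamma^D\ell^{-\beta q}$. In the second, telescope the multilinear
difference and use \eqref{eq:gain}, to get at most
$2D\Lambda_q^2\Gamma^{2D-1}\ell^{-\beta q}$. By \eqref{eq:Lambda}, the third has
quasi-norm at most $2\Lambda_q\Gamma^D/\ell$. Therefore
\begin{equation}\label{eq:f}
N(u)\le\Gamma\quad\Longrightarrow\quad N(f)\le\delta:=3\Theta^2\ell^{-\beta q}.
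\end{equation}

\paragraph{Step 2: the linearized equation}
Write $\Phi_S(v+w)=v+\Lc w+\mathcal H(w)$, where $\Lc=\Phi_S'(v)$ and $\mathcal H$
collects the terms of degree at least two in $w$. Lemma~\ref{lem:N}(b) gives, for
every history $w$ and every $k$,
\[
N(\Lc w)\le\Theta N(w),\qquad N((I-\Pi_k)\Lc w)\le\Theta k^{-\beta q}N(w).
\]
It also gives $N(\mathcal H(w))\le\Theta N(w)^2$ when $N(w)\le1$.

Put $k_1=\lceil(2\Theta)^{1/(\beta q)}\rceil$, $\Pi=\Pi_{k_1}$ and
$\Lc_1=(I-\Pi)\Lc$. Then $N(\Lc_1w)\le N(w)/2$. The same termwise estimate, with
$\|v\|^q\le\Gamma$, gives $\|\Lc_1\|^q\le1/2$. Hence $\G_1=(I-\Lc_1)^{-1}$ exists, and
its Neumann series shows that $N(\G_1w)\le2N(w)$.

By Lemma~\ref{lem:stab}, $\G=(I-\Lc)^{-1}$ has norm at most $C$. We have
\[
(I-\Lc)\G_1=I-\Pi\Lc\G_1,\qquad
(I-\Lc_1)\G\Pi=(I+\Pi\Lc\G)\Pi=\Pi\G\Pi .
\]
Combining these identities,
\begin{equation}\label{eq:woodbury}
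\G=\G_1+\G_1(\Pi\G\Pi)\Lc\G_1 .
\end{equation}
On the $a$th interval, $\Pi\G\Pi w$ equals $\sum_bX_{ab}w(\tau_b)$ for $k_1^2$ linear
operators $X_{ab}$ on $H$. These operators depend only on $(v,S)$, so they are the same
for all members of the history. Thus $\Pi\G\Pi$ multiplies ranks by at most $k_1^2$,
and its norm is at most $C$. From \eqref{eq:woodbury},
\[
N(\G w)\le\Xi\,N(w),\qquad \Xi:=Ck_1^2\Theta\ge1 .
\]
Now take $w=u-v$, with $u$ as in Step~1. It satisfies $w=\G(\mathcal H(w)+f)$. If
$N(w)\le1$, then $N(u)\le\Gamma$, and so
\begin{equation}\label{eq:apriori}
N(w)\le1\quad\Longrightarrow\quad N(w)\le\Xi\bigl(\Theta N(w)^2+\delta\bigr).
\end{equation}

\paragraph{Step 3: adding one solution at a time}
Put $\rho=1/(8\Xi\Theta)$ and $k_2=\lceil(2\Theta/\rho)^{1/(\beta q)}\rceil$. For a
single member of the class, \eqref{eq:f} applies, and Lemma~\ref{lem:stab} gives
$\|u-v\|^q\le C\delta$. Split $u-v$ with $\Pi_{k_2}$, and apply \eqref{eq:gain} to $u$
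and to $v$. This gives
\[
N(u-v)\le Ck_2\delta+\Theta k_2^{-\beta q}\le Ck_2\delta+\rho/2 .
\]
Choose the least $\ell$ for which $Ck_2\delta\le\rho/2$ and $\Xi\delta\le\rho/2$. This
choice does not depend on the class.

We claim that $N(w)\le\rho$ for every finite subfamily of the class. We have just
proved this for one member. Suppose it holds for a subfamily, and add a member. The new
history is the sum of the old history and the new member, each extended by zero. So
$N(w)\le2\rho\le1$, and \eqref{eq:apriori} improves this to
$N(w)\le4\Xi\Theta\rho^2+\rho/2=\rho$. The claim follows by induction.

\paragraph{Step 4: counting}
Each of $\Theta$, $k_1$, $\Xi$, $1/\rho$, $k_2$ and $\ell$ is at most
$\exp\exp(C\alpha)$. This follows from \eqref{eq:Gamma}, because such a bound survives
products and powers of order $\alpha$, with a larger $C$. Summing over the classes,
every finite subfamily of $\mathcal F$ satisfies
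\[
N_\alpha(u)\le\Gamma\,(2\ell^2+1)^{\ell^3}\le\exp\exp\exp(C\alpha).
\]
For $k\ge C$, take the largest admissible $\alpha$ for which the last quantity is at
most $k^{1/4}$. Then $\alpha\ge c\log\log\log k$, and Lemma~\ref{lem:N}(c) proves the
asserted bound for every finite subset of $\mathcal R$.

Finally, fix $\varepsilon>0$. Every finite subset of $\mathcal R$ lies within
$\varepsilon/4$ of a ball of radius $M$ in a subspace whose dimension depends only on
$\varepsilon$. The $\varepsilon$-separated subsets of $\mathcal R$ therefore have
bounded size, and $\mathcal R$ contains a finite $\varepsilon$-net. Apply the bound to
this net and let $\varepsilon\to0$.
\end{proof}

\subsection{Accuracy and rank of the computed factorization}

Theorem~\ref{thm:one} does not by itself bound the rank in Algorithm~\ref{alg}.
Feedback perturbs the solution by a multiple of $\tol$, and the residual test could
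accept this perturbation again and again. The next proof shows that the perturbation is
itself compressible.

\begin{thm}\label{thm:alg}
Let Assumption~\ref{ass} hold on a grid, let the uncompressed solution satisfy
$\max_i\|u(t_i)\|\le M$, and let $\tol\le c$. In exact arithmetic, Algorithm~\ref{alg}
satisfies
\[
\max_i\|\widetilde u_i-u(t_i)\|\le C\,\tol,\qquad
k\le\tol^{-C/\log\log(1/\tol)} .
\]
The constants are independent of $m$, $n$ and the grid.
\end{thm}

\begin{proof}
We have $\widehat u=\Phi_T(\widetilde u)$, $\|\widetilde u_i-\widehat u_i\|\le\tol$ and
$\|\widetilde u_i\|\le\|\widehat u_i\|$.

\emph{Accuracy.} We show by induction that
$e^{-\omega t_i}\|\widehat u_i-u(t_i)\|\le\tol$, provided $e^\omega\tol\le1$. This is
clear for $i=0$. Suppose it holds for all $j<i$. Let $z$ equal $\widetilde u$ at
$t_0,\dots,t_{i-1}$ and $u$ elsewhere. Then $\|z\|\le M+1$,
$\|z-u\|_\omega\le2\,\tol$, and $\widehat u_i=\Phi_T(z)(t_i)$. Lemma~\ref{lem:stab}
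completes the induction, and the first estimate follows.

\emph{Rank.} The difference
$\widehat u-u=\sum_\nu T_\nu(P_\nu(\widetilde u)-P_\nu(u))$ is $\beta$-H\"older with
constant $C\,\tol$. Hence $d_{k_0}(\widehat u-u)\le\tol/10$ for some $k_0\le C$. By
Theorem~\ref{thm:one}, $d_r(u)\le\tol/10$ for some $r\le\tol^{-C/\log\log(1/\tol)}$.
All $\widehat u_i$ thus lie within $\tol/4$ of a space of dimension $r+k_0$.
Lemma~\ref{lem:greedy} gives $k\le(r+k_0)\log_2(4(M+1)/\tol)$, which has the stated form
with a larger $C$.
\end{proof}

\begin{rem}
For $\tol=n^{-a}$ with fixed $a>0$ we get $k=n^{o(1)}$, and
Proposition~\ref{prop:cost} gives the costs stated in the introduction. One may also
pass to lines 4--6 an arbitrary stream of states from $\mathcal R$, drawn from any
number of simulations with different kernels and inputs. By Theorem~\ref{thm:all} and
Lemma~\ref{lem:greedy}, the basis is then updated at most
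$\tol^{-C/\log\log\log(1/\tol)}$ times in total.
\end{rem}

\section{Sharpness of the two rates}\label{sec:sharp}

Let $\I_0$ be a set of eight indices. Split $\I_j$ into two equal halves, and let
$\I_{j+1}$ be their Cartesian product. Then $m_j:=|\I_j|=4\cdot2^{2^j}$. Let $\I$ be the
disjoint union of these sets. For $u=(x,y)\in H=\ell^2(\I)\times\ell^2(\I)$ with
$u(0)=0$, consider
\begin{equation}\label{eq:example}
x_a'=g_a(t)\ \ (a\in\I_0),\qquad x_{(a,b)}'=y_ay_b\ \ ((a,b)\in\I\setminus\I_0),\qquad
y'=\int_0^tK(t,s)x(s)\,ds .
\end{equation}
The quadratic map has norm at most one. After adding $u$ to both sides, this is
\eqref{eq:model} with $A=I$ and eleven terms. If $|g_a|\le1$ and $|K|\le1$, it satisfies
Assumption~\ref{ass} with $D=2$, any $\theta$, and an absolute constant $M$.

\begin{thm}\label{thm:lower}
Fix an integer $\varrho\ge0$. There are smooth functions $g_a$ with $|g_a|\le1$, and a
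constant $C$ depending only on $\varrho$, such that the following hold.
\begin{enumerate}
\item[(i)] For one kernel with $\|K\|_{C^\varrho}\le1$, system \eqref{eq:example} has a
solution with $\|u\|\le2$ and $d_k(u)\ge k^{-C\log\log k}$ for all $k\ge C$.
\item[(ii)] The set $\mathcal R$ of values of solutions with $\|u\|\le2$, over all
kernels with $\|K\|_{C^\varrho}\le1$, satisfies
$d_k(\mathcal R)\ge k^{-C\log\log\log k}$ for all $k\ge C$.
\end{enumerate}
\end{thm}

\begin{proof}
The memory term will recall earlier coordinates two at a time, and the nonlinearity will
turn each pair into a new coordinate.

\paragraph{Construction}
Take a finite or infinite sequence of nonempty sets $S_j\subset\I_j$ such that
$S_0=\I_0$ and both entries of each element of $S_{j+1}$ belong to $S_j$. Divide the
window $[1-2^{-j},1-2^{-j-1}]$ into slots of length $h_j=2^{-j-1}/|S_j|$, one for each
$a\in S_j$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$, and let $\phi_a$
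be its copy rescaled to the slot of $a$. With a small constant $c_\varrho\le1$, define
\[
\varepsilon_0=1,\qquad
\varepsilon_{j+1}^{1/2}=c_\varrho\,\varepsilon_j(h_jh_{j+1})^{\varrho+3}.
\]
For $a\in S_j$ put
\[
x_a(t)=\varepsilon_j\int_0^t\phi_a^2,\qquad
y_a=\varepsilon_{j+1}^{1/2}\sum_{c\in S_{j+1},\ c\ni a}\phi_c ,
\]
with $y_a=0$ on the last level if there is one. All other coordinates vanish. Put
$g_a=\phi_a^2$ for $a\in\I_0$. These functions are the same for every sequence $(S_j)$.

The slots are disjoint, so $y_ay_b=x_{(a,b)}'$ for every $(a,b)\in\I\setminus\I_0$. For
$a\in S_j$ and any $b\in\I$, integration by parts gives
\[
-\int_0^1\phi_a'\,x_b=\int_0^1\phi_a\,x_b'=\delta_{ab}\,\varepsilon_jh_j\int_0^1\phi^3 .
\]
Define
\[
K(t,s)=-\sum_j\sum_{a\in S_j}\frac{y_a'(t)\,\phi_a'(s)}{\varepsilon_jh_j\int_0^1\phi^3}.
\]
In the $j$th group, $s$ lies in window $j$ and $t$ in window $j+1$. Thus $K(t,s)=0$ for
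$s>t$, and the last equation of \eqref{eq:example} holds.

The products $\phi_c'(t)\phi_a'(s)$ have disjoint supports. The $j$th group therefore has
$C^\varrho$ norm at most
$C\varepsilon_{j+1}^{1/2}\varepsilon_j^{-1}(h_jh_{j+1})^{-\varrho-2}
=Cc_\varrho h_jh_{j+1}$. These bounds are summable, and $\|K\|_{C^\varrho}\le1$ if
$c_\varrho$ is small. Moreover $\sum_a|x_a|\le1$, and at each time at most two
coordinates of $y$ are nonzero, each at most one. So $\|u\|\le2$. For an infinite
sequence, $\varepsilon_j\to0$ gives continuity at $t=1$.

\paragraph{Size of the increments}
Across the slot of $a\in S_j$, the vector $x$ changes by $\eta_je_a$, where
$\eta_j=\varepsilon_jh_j\int_0^1\phi^2$. Since $h_j\le1/2$,
\[
\log\frac1{\varepsilon_{j+1}}\le2\log\frac1{\varepsilon_j}+C\log\frac1{h_jh_{j+1}} .
\]
Solving this recursion gives
\begin{equation}\label{eq:eta}
\log\frac1{\eta_j}\le C\,2^j\Bigl(1+\sum_{i\le j}2^{-i}\log|S_i|\Bigr).
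\end{equation}

Suppose a set $\mathcal U\subset H$ contains, for every $a\in\I_j$, two points whose
$x$-parts differ by a multiple of $e_a$ of length at least $\eta$. If $\Pi$ is an
orthogonal projector on $\ell^2(\I)$ of rank at most $m_j/2$, then
$\sum_{a\in\I_j}\|\Pi e_a\|^2\le m_j/2$. Some $e_a$ is thus at distance at least
$1/\sqrt2$ from its range. Applying this to the $x$-parts of an approximating subspace,
\begin{equation}\label{eq:width}
d_k(\mathcal U)\ge\eta/(2\sqrt2)\qquad(k\le m_j/2).
\end{equation}

\paragraph{Outcome}
Given a large $k$, take the least $j$ with $m_j\ge2k$. Then $2^j\le C\log k$.

For (i), take $S_i=\I_i$ for all $i$. The sum in \eqref{eq:eta} is at most $Cj$, so
$\log(1/\eta_j)\le C\log k\,\log\log k$. Now apply \eqref{eq:width}.

For (ii), use one kernel for each $a\in\I_j$. End the sequence with $S_j=\{a\}$, and for
$1\le i<j$ let $S_i$ be the set of entries of the elements of $S_{i+1}$. Then
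$|S_i|\le\min\{m_i,2^j\}$ for $i\ge1$. The sum in \eqref{eq:eta} is at most
$C\sum_{i\ge0}\min\{1,j2^{-i}\}\le C\log j$. Hence
$\log(1/\eta_j)\le C\log k\,\log\log\log k$ for each of these kernels, and
\eqref{eq:width} applies to $\mathcal R$.
\end{proof}

By (i), for small $\tol$ any subspace that reproduces this solution within $\tol$ has
dimension at least $\tol^{-c/\log\log(1/\tol)}$. This is the order of the exponent in
Theorem~\ref{thm:alg}.

\section*{Conclusion}

For bounded solutions of the equations in Assumption~\ref{ass}, the low-rank hypothesis
behind history compression follows from the equation. The worst-case width is
$k^{-\Theta(\log\log k)}$ for one solution and $k^{-\Theta(\log\log\log k)}$ for all
kernels and inputs together. Algorithm~\ref{alg} achieves a rank of the corresponding
order for one solution while reading its own compressed history.

The results are asymptotic, and the constants in the proofs are too large to predict
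ranks at practical tolerances. The lower bounds use an abstract system and two-time
kernels, so the Oldroyd equations themselves, or autonomous equations with convolution
kernels, may admit faster decay. We have not analyzed rounding errors, higher-order time
stepping, or singular value truncation inside the feedback loop.

\end{document}
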